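# A nearly cubic query lower bound for counting frequent sets under rapid mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** Boley and Grosskreutz estimate the number of frequent sets over $n$ items by running a random walk on the frequent subsets of the first $i$ items, for each $i$. If the $i$th walk mixes within $\lambda i$ steps, their estimator reaches relative error $\varepsilon$ with $O(\lambda n^3\varepsilon^{-2}\log(n/\varepsilon))$ frequency checks. We prove that under this assumption the bound is optimal, up to polylogarithmic factors, among all algorithms that access the data through support queries. The result holds for $\ln^{38}n\le\lambda\le n^{O(1)}$ and $n^{-O(1)}\le\varepsilon\le1/2$, even if the dataset has polynomial size and queries return exact supports. In particular, counting can require a nearly cubic number of queries although every walk mixes in nearly linear time.

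**Keywords** Frequent itemsets · Approximate counting · Markov chain Monte Carlo · Query complexity

## 1 Introduction

The number of frequent sets tells a user whether a mining task is feasible before it is started. Boley and Grosskreutz [3] showed that this number is hard to approximate in general, and they gave a Monte Carlo algorithm that works well on many dense datasets. Let $\mathcal F_i$ be the family of frequent subsets of the first $i$ items. Their algorithm estimates each ratio $|\mathcal F_{i-1}|/|\mathcal F_i|$ with a random walk $\mathcal M_i$ on $\mathcal F_i$. It is correct if all these walks mix quickly.

Even then, the algorithm performs more than $n^3$ frequency checks. Its authors list this as its first limitation and suspect that it is inherent to their method [3, Sect. 9.1]. Among the remedies they suggest are adaptive numbers of trials and the introduction of items in blocks. We ask how much any method can gain from the same assumption and the same kind of access to the data.

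**Problem 1** (#-FREQUENT SETS UNDER RAPID MIXING) A dataset over $n$ items is accessible through queries for the support of an itemset. Each $\mathcal M_i$ is promised to mix within $\lambda i$ steps. Estimate the number of frequent sets to relative error $\varepsilon$ with probability at least $3/4$.

For $\ln^{38}n\le\lambda\le n^{O(1)}$ and $n^{-O(1)}\le\varepsilon\le1/2$, we show that the query complexity of this problem is $\lambda n^3/\varepsilon^2$ up to polylogarithmic factors. Thus the exponents of the number of items, the accuracy and the mixing time are all optimal at once.

Section 2 explains the idea and discusses earlier work, and Sect. 3 collects the tools. The result is stated in Sect. 4. We construct the hard datasets in Sect. 5, prove that their walks mix rapidly in Sect. 6, and prove that they are hard to count in Sect. 7. Section 8 concludes.

## 2 Motivation

### 2.1 The cost of counting by sampling

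The estimator of [3] follows Jerrum, Valiant and Vazirani [10]. It uses about $n^2/\varepsilon^2$ samples, each costing about $\lambda n$ checks. This looks wasteful, since a whole walk is spent on one Bernoulli trial. A matching lower bound must therefore show that the two costs multiply, however an algorithm reuses its queries. The following informal example shows how this can happen.

**Example 2** (Overlapping populations) There are $L$ huge populations, each overlapping the next. The size of the first is known, and a population can be explored only by moving from a member to its neighbors. If each population exceeds its predecessor by a factor $1+\delta$, the size of the last depends on $(1+\delta)^L$. To estimate it we need $\delta$ to precision $\varepsilon/L$, which takes about $L^2/\varepsilon^2$ visits. If finding a new member takes $q$ guesses, the total cost is $qL^2/\varepsilon^2$.

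We realize this example with both $L$ and $q$ nearly linear in $n$. There are two difficulties. All subsets of a frequent set are frequent, and their supports could disclose the population sizes. Moreover, every walk must mix from every initial state, and it has no time to cross the $L$ populations one by one.

### 2.2 Related work and objections

Simulated annealing reduces the number of samples to about $n/\varepsilon^2$ [16], and Kolmogorov [13] proved a nearly matching lower bound in a sample oracle model. Annealing requires samples from a range of weighted distributions. Our result shows that rapid mixing of the walks $\mathcal M_i$ alone does not make this saving available.

The closest lower bound we know is due to Adar [1]: estimating the mass of a point of $\{0,1\}^n$ takes $\Omega(n^2/\varepsilon^2)$ prefix conditional samples. Both [1] and [13] charge one unit per sample, so neither yields a product with the mixing time. Bounds for estimating the size of an arbitrary graph by local exploration appear in [2,6,11]. In our setting the state space is a downward closed family, and any set may be queried.

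On the positive side, the walk mixes in $O(n\log n)$ steps on monotone families of constant density [5]. Several explicitly given spin systems admit subquadratic counting [4].

Three ingredients of our proof are borrowed. Hiding a graph behind random vertex names is familiar from Childs et al. [7]. Exposing a random regular graph during its exploration follows Goldreich and Ron [9]. Lemma 4 is an elementary decomposition bound in the spirit of Madras and Randall [15].

One may object that a miner can also read the transactions. Our theorem does not restrict such algorithms. Indeed, our datasets have threshold 1, so the scheme of Karp, Luby and Madras [12] applies to them. The theorem says that, under the mixing assumption alone, a polynomial improvement has to use more than supports.

## 3 Preliminaries

### 3.1 Frequent sets and support queries

A dataset $\mathcal D$ is a multiset of subsets of $E=\{1,\dots,n\}$, called transactions. The support of a set is the number of transactions containing it, and a *support query* returns this number. The family $\mathcal F$ consists of the sets whose support reaches a given threshold.

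We write $\mathcal P(X)$ for the power set of $X$, and put $E_i=\{1,\dots,i\}$ and $\mathcal F_i=\mathcal F\cap\mathcal P(E_i)$. For families on disjoint sets of items, $\Omega\times\Omega'$ denotes $\{x\cup x':x\in\Omega,\ x'\in\Omega'\}$.

### 3.2 Markov chains

A step of $\mathcal M_i$ draws an item of $E_i$ uniformly. With probability $1/2$ it flips that item, provided that the result is frequent. The stationary distribution is uniform on $\mathcal F_i$. Let $\tau_i$ be the number of steps needed to reach total variation distance $1/4$ from the worst initial state. An instance is **$\lambda$-mixing** if $\tau_i\le\lambda i$ for all $i$ and, as in [3], its items are numbered in descending order of support.

The *walk on a family* $\Omega$ is the continuous-time chain in which every flip that stays in $\Omega$ has rate 1. For a real function $\varphi$, which we suppress in the notation, let $m(\Omega)$ be its mean on $\Omega$, and put
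$$\operatorname{Var}(\Omega)=\sum_{x\in\Omega}(\varphi(x)-m(\Omega))^2,\qquad \mathcal E(\Omega)=\sum_{\{x,y\}\subseteq\Omega,\ |x\triangle y|=1}(\varphi(x)-\varphi(y))^2 .$$
Let $\gamma(\Omega)$ be the least constant with $\operatorname{Var}(\Omega)\le\gamma(\Omega)\mathcal E(\Omega)$ for all $\varphi$. This is the inverse spectral gap of the walk. We use three standard facts [14].

- We have $\gamma(\Omega\times\Omega')=\max\{\gamma(\Omega),\gamma(\Omega')\}$.
- At time $T$ the walk is within distance $|\Omega|^{1/2}e^{-T/\gamma(\Omega)}$ of uniform.
- If the walk on $\mathcal F_i$ is within distance $1/8$ of uniform at time $T$ from every start, and $T$ exceeds an absolute constant, then $\tau_i\le4\lceil iT\rceil$ [14, Theorem 20.3].

**Lemma 3** *The family of all subsets of a set with size at most $r$ has $\gamma\le1$. The same holds for the subsets of size at least $r$.*

*Proof* By complementation it suffices to treat the first family. Call two states close if they differ by one insertion, deletion or exchange. We couple the walks from two close states. For $x$ and $x\cup\{a\}$, flip $a$ independently in the two copies and all other items simultaneously. For $x\cup\{a\}$ and $x\cup\{a'\}$, pair a flip of $a$ in either copy with a flip of $a'$ in the other, and flip all other items simultaneously.

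The states stay close until they coalesce, which happens at rate at least 1. Hence the difference between the expected values of any function decays like $O(e^{-T})$. Applying this to a nonconstant eigenfunction shows that the gap is at least 1. ∎

For $0<\eta\le1$, an *$\eta$-route* is a sequence of families $\Omega_0,\dots,\Omega_p$ with $|\Omega_l\cap\Omega_{l+1}|\ge\eta|\Omega_0|$ for all $l<p$.

**Lemma 4** *Every $\eta$-route satisfies*
$$\sum_{x\in\Omega_0}(\varphi(x)-m(\Omega_p))^2\le\Big(1+\frac{4p}{\eta}\Big)\sum_{l=0}^p\operatorname{Var}(\Omega_l).\tag{1}$$
*Suppose that $\Omega$ is the union of $N$ pieces with $\gamma\le\gamma_0$, and that from each piece an $\eta$-route of pieces leads to a common root piece. Then $\gamma(\Omega)\le5N^3\gamma_0/\eta$.*

*Proof* Summing over an intersection gives
$$|\Omega_l\cap\Omega_{l+1}|\,(m(\Omega_l)-m(\Omega_{l+1}))^2\le2\operatorname{Var}(\Omega_l)+2\operatorname{Var}(\Omega_{l+1}).$$
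The left side of (1) equals $\operatorname{Var}(\Omega_0)+|\Omega_0|(m(\Omega_0)-m(\Omega_p))^2$, so (1) follows by Cauchy–Schwarz. For the second claim, shorten the routes until no piece repeats. Then sum (1) over all starting pieces, using $\operatorname{Var}(\Omega_l)\le\gamma_0\mathcal E(\Omega)$. ∎

### 3.3 Expanders

Two permutations $\sigma,\sigma'$ of a finite set define the arcs $(v,\sigma v)$ and $(v,\sigma'v)$, where loops and parallel arcs are kept. The pair is *expanding* if all real vectors $(a_v)$, with mean $\bar a$, satisfy
$$\sum_v(a_v-\bar a)^2\le2\sum_{\text{arcs }(v,w)}(a_v-a_w)^2.\tag{2}$$
By Friedman's theorem [8, Theorem 1.1], the 4-regular graph of two independent uniform permutations of $N$ points has second eigenvalue at most $3.5$ with probability $1-O(1/N)$. In that case the pair is expanding. We fix a constant $M_0$ such that expanding pairs exist for all $N\ge M_0$.

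## 4 Problem complexity

The upper bound is contained in the analysis of [3].

**Proposition 5** (Boley and Grosskreutz) *On $\lambda$-mixing instances, Problem 1 can be solved with $O(\lambda n^3\varepsilon^{-2}\log(n/\varepsilon))$ frequency checks.*

*Proof* By [3, Sect. 5.2], it suffices to draw $O(n/\varepsilon^2)$ samples from each $\mathcal F_i$, with total variation error a small multiple of $\varepsilon/n$. Each sample takes $O(\tau_i\log(n/\varepsilon))$ steps. ∎

Our result is the matching lower bound.

**Theorem 6** *Fix an integer $c\ge1$ and let $n$ be sufficiently large. Let $n^{-c}\le\varepsilon\le1/2$ and $\ln^{38}n\le\lambda\le n^c$. Consider the $\lambda$-mixing instances with $n$ items, at most $n^{1000c}$ transactions and threshold 1. Suppose that a randomized algorithm accesses the data only through support queries, and that on each such instance it estimates $|\mathcal F|$ to relative error $\varepsilon$ with probability at least $3/4$. Then in the worst case it makes at least*
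$$\frac{\lambda n^3}{\varepsilon^2\ln^{60}n}$$
*queries.*

The choice of threshold is not essential. Adding $f-1$ copies of $E$ moves it to $f$ without changing $\mathcal F$, and for large $f$ this makes the data arbitrarily dense.

The theorem also bears on the heuristic walk length $2\varepsilon^{-1}i\ln i$ of [3]. For $\lambda=\ln^{38}n$ and $\varepsilon=\ln^{-40}n$, that length provably meets the required bias bound for all $i\ge2$. The resulting $O(\varepsilon^{-3}n^3\ln n)$ checks are then within a polylogarithmic factor of optimal.

Sections 5–7 prove the theorem. Implied constants depend only on $c$, and $o(1)$ terms are uniform in all other parameters.

## 5 Hard datasets

We use the parameters
$$\rho=50c,\quad R=8\rho,\quad k=\lceil R\log_2n\rceil,\quad q=\lfloor n/(2k)\rfloor,$$
$$\kappa=k^5,\quad B=k^8,\quad L=\lfloor n/(5B)\rfloor,\quad S=\lfloor\lambda/\ln^{38}n\rfloor .$$

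### 5.1 A layered graph

Let $j_0$ be the least integer with $M:=2^{j_0}M_0\ge n^{6c+5}$. Put
$$\delta=\frac{8\varepsilon}{L-j_0},\qquad h^*=\Big\lceil\frac{(c+3)\ln n}{4\varepsilon}\Big\rceil .$$
We define a random instance for each *growth parameter* $h\in\{0,\dots,h^*\}$. Let
$$M_j=2^jM_0\quad(0\le j\le j_0),\qquad M_j=\lceil Me^{h\delta(j-j_0)}\rceil\quad(j_0<j\le L).$$
Then $M_{j-1}\le M_j\le2M_{j-1}$.

Take disjoint *classes* of vertices $W_0,\dots,W_L$ and $X_1,\dots,X_L$, with $|W_j|=M_j$ and $|X_j|=SM_j$. Their union $V$ satisfies $|V|\le n^{c+1}M_L\le n^{22c}$.

For $1\le j\le L$, *level* $j$ has the vertex set $V_j=W_{j-1}\cup X_j\cup W_j$ and the arcs of two permutations of $V_j$. For $j\le j_0$ these form a fixed expanding pair that does not depend on $h$. For $j>j_0$ they are uniform and independent. Each vertex is an endpoint of at most eight arcs. We fix an *entry vertex* $o_j\in W_j$ and let $e_j$ be the arc leaving it under the first permutation of level $j$.

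### 5.2 Items and names

There are four kinds of items.

- The *anchors* form a set $Z=\{z_1,\dots,z_k\}$. We put $Z_s=\{z_1,\dots,z_s\}$.
- The *letters* form a set $A$, divided into $k$ columns of $q$ letters each.
- The *markers* are indexed by $u=1,\dots,\kappa L$. Let $\operatorname{lev}(u)=\lceil u/\kappa\rceil$, let $\operatorname{row}(u)\in\{1,\dots,k\}$ be congruent to $u$ modulo $k$, and let $\operatorname{cap}(u)=\operatorname{lev}(u)+\operatorname{row}(u)-1$.
- The *blocks* $Y_1,\dots,Y_L$ have $B$ items each. Their union is $Y$.

The items are ordered as follows: $Z$, $A$, the markers of level 1, $Y_1$, the markers of level 2, $Y_2$, and so on. Markers appear in the order of their indices. Fewer than $n$ items are used. The remaining ones come last and occur in no transaction.

Every vertex $v$ receives a *name* $N(v)\subseteq A$, consisting of one independent uniform letter from each column. The names are *separated* if any two share fewer than $\rho$ letters. An outcome is *good* if the names are separated and all levels are expanding. It fails to be good with probability at most $|V|^2(k/q)^\rho+O(L/M)=o(1)$.

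For an arc $e=(v,w)$ and $0\le p,p'\le k$, the *cell* $C(e,p,p')$ has one item for each column $a$. This item is $z_a$ if $a\le p'$, the letter of $w$ if $p'<a\le p$, and the letter of $v$ otherwise. Thus raising $p$ rewrites $N(v)$ into $N(w)$, and raising $p'$ rewrites any cell into $Z$. The *entry cells* $C(e_j,0,p')$ depend only on $N(o_j)$.

### 5.3 The frequent sets

Let $b$ be the number of subsets of $A$ of size at most $R$, so that $q^R\le b\le n^R\le2^k$. For $0\le s\le k$, take the longest initial segment of $A$ that has at most $2^s$ subsets of size at most $R$, and let $\mathcal B_s$ be the family of those subsets. Then $\mathcal B_0=\{\emptyset\}$ and $|\mathcal B_k|=b$. One more letter at most doubles such a family, so
$$\tfrac12\min\{b,2^s\}\le|\mathcal B_s|\le\min\{b,2^s\}.\tag{3}$$

Define the *hub* $\mathcal H=\mathcal B_k\times\mathcal P(Z)$ and the *name families*
$$\mathcal G_j=\bigcup_{e\text{ of level }j,\ p}\mathcal P(C(e,p,0))\ \cup\ \bigcup_{p'}\mathcal P(C(e_j,0,p'))\ \cup\ \bigcup_{s}\mathcal B_{k-s}\times\mathcal P(Z_s),$$
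$$\mathcal G_*=\bigcup_{e,p,p'}\mathcal P(C(e,p,p'))\ \cup\ \mathcal H .$$
Each $\mathcal G_j$ is contained in $\mathcal G_*$. Counting cells gives
$$|\mathcal G_j|=O(kSM_j2^k),\qquad|\mathcal G_*|\le2|\mathcal H|.\tag{4}$$
If the names are separated, a set of at least $\rho$ letters lies in at most one name. The names of $W_j$ then give
$$|\mathcal G_j|\ge M_j2^{k-1},\qquad|\mathcal G_j\cap\mathcal G_{j+1}|\ge M_j2^{k-1}\quad(j<L\text{ in the second bound}).\tag{5}$$

For $1\le t\le\kappa L$, $0\le s\le k$ and $0\le g\le L$, define the *frame*
$$\Phi(t,s,g)=\{\text{markers }u:\ t-k<u\le t,\ \operatorname{row}(u)\le s,\ \operatorname{cap}(u)\ge g\}\cup Y_1\cup\dots\cup Y_g .$$
The family of frequent sets will be
$$\mathcal F=\big(\mathcal G_*\times\mathcal P(Y)\big)\ \cup\ \bigcup_{t,g}\mathcal G_{\operatorname{lev}(t)}\times\mathcal P(\Phi(t,k,g))\ \cup\ \bigcup_{t,s,g}\mathcal B_{k-s}\times\mathcal P(Z)\times\mathcal P(\Phi(t,s,g)).\tag{6}$$

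The middle term carries the populations of Example 2. Its markers select a level, and its blocks give higher levels more weight. The first term provides a shortcut between distant levels, and the last leads from that shortcut back to the middle term.

The family is downward closed and has two further properties, both immediate from (6).

**(P1)** The markers of any member lie among $k$ consecutive integers.

**(P2)** A set $F$ lies in $\mathcal F$ if and only if $F\setminus Y\in\mathcal F$ and $g\le\operatorname{cap}(u)$ for every block $Y_g$ that $F$ meets and every marker $u\in F$.

An interval of $k$ markers meets at most two levels and contains each row once. Hence it contains at most two markers of any given cap.

### 5.4 The transactions

Represent each $\mathcal B_s$ by the list of its members and each power set by its largest member. Expanding (6) then gives a multiset of transactions whose subsets are exactly the members of $\mathcal F$.

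Those arising from the first union in $\mathcal G_j$ or $\mathcal G_*$ are *arc transactions*. Those arising from the second union in $\mathcal G_j$ are *entry transactions*. Each arc and each entry vertex contributes at most $(k+1)^2+(k+1)\kappa(L+1)\le n$ of them. The other transactions are *public*, meaning independent of $h$, the graph and the names.

The supports of small sets would still reveal the sizes of the levels. The next lemma removes this information.

**Lemma 7** *There is a dataset with at most $n^{1000c}$ transactions whose 1-frequent sets are $\mathcal F$ and whose items are in descending order of support. The support of any set $F$ is the sum of*

1. *a public function of $F$,*
2. *the number of entry transactions containing $F$, and*
3. *if $|F\cap A|>R$, the number of arc transactions containing $F$.*

*Proof* There are at most $m_0=n^{24c}$ arc transactions. Call the part of such a transaction outside $A$ its *context*. The contexts are the sets $Z_{p'}\cup Y$ and $\Phi(t,k,g)$, so their list is public. Each context $\Gamma$ satisfies $\mathcal B_k\times\mathcal P(\Gamma)\subseteq\mathcal F$.

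For $x\in\mathcal B_k$, let $\nu_\Gamma(x)$ count the arc transactions with context $\Gamma$ that contain $x$. For $y\in\mathcal B_k$ put
$$\alpha_\Gamma(y)=\sum_{x\in\mathcal B_k,\ x\supseteq y}(-1)^{|x\setminus y|}\nu_\Gamma(x).$$
Then $|\alpha_\Gamma(y)|\le bm_0$, and Möbius inversion gives $\sum_{y\supseteq x}\alpha_\Gamma(y)=\nu_\Gamma(x)$. For every $\Gamma$ and $y$, add $bm_0-\alpha_\Gamma(y)$ copies of $y\cup\Gamma$. This leaves $\mathcal F$ unchanged.

Let $x=F\cap A$. If $|x|>R$, no added transaction contains $F$. Otherwise the arc transactions and the added ones together contribute
$$bm_0\cdot|\{\Gamma:\Gamma\supseteq F\setminus A\}|\cdot|\{y\in\mathcal B_k:y\supseteq x\}|,$$
which is public.

So far there are at most $m_1=n^{900c}$ transactions. To enforce the order, add $(n+1-i)m_1$ copies of $\{i\}$ for every used item $i$. These singletons are public and already lie in $\mathcal F$. ∎

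## 6 Mixing times

**Proposition 8** *Every good outcome is $\lambda$-mixing.*

Fix a good outcome. We first bound $\gamma$ for the name families, and then for the part of $\mathcal F_i$ near its highest level. Finally we show that the walk reaches this part quickly and stays there.

### 6.1 The name families

**Lemma 9** *We have $\gamma(\mathcal G_*\cap\mathcal P(E_i))=O(k^4)$ for every $i$, and $\gamma(\mathcal G_j)=O(k^7)$ for every $j$.*

*Proof* Let $C$ be a cell, possibly restricted to $E_i$, with at least $R$ letters. Its *core* $\hat C$ is the family of its subsets with at least $R/2=4\rho$ letters. Then $|\hat C|\ge2^{|C|-1}$, and $\gamma(\hat C)\le1$ by Lemma 3.

Suppose that a set lies in cores belonging to arcs $e$ and $e'$. By the pigeonhole principle, the names of an endpoint of $e$ and an endpoint of $e'$ share $\rho$ letters. By separation these endpoints coincide. Hence every set lies in at most $16(k+1)^2$ cores, counted by their indices $(e,p,p')$. Any collection of cores inside a family $\Omega$ therefore satisfies
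$$\sum\operatorname{Var}(\hat C)=O(k^2)\,\mathcal E(\Omega).\tag{7}$$

*The family $\mathcal G_*$.* If $E_i\subseteq Z$, the restriction is a power set. Otherwise restrict the hub and all cells to $E_i$. The hub has $\gamma\le1$ and contains all members with at most $R$ letters. Every other member lies in the core of a cell $C_0$ with more than $R$ letters.

Starting from $C_0$, raise $p'$ until exactly $R$ letters remain. This gives cells $C_0,\dots,C_r$. Each step adds an anchor and deletes at most one letter, so sizes do not decrease. Consecutive cells share at least $|C_0|-1$ items, of which at least $R$ are letters. Hence the cores form a $\frac14$-route. Moreover, $\hat C_r\subseteq\mathcal H$ and $|\hat C_r|\ge|\hat C_0|/2$. By (1) and Jensen's inequality,
$$\sum_{x\in\hat C_0}(\varphi(x)-m(\mathcal H))^2\le O(k)\sum_{l=0}^r\operatorname{Var}(\hat C_l)+4\sum_{x\in\hat C_r}(\varphi(x)-m(\mathcal H))^2 .$$
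Each cell lies on at most $k+1$ of these routes. By (7) and the bound on the number of cores containing a set, the sum over all $C_0$ is at most
$$O(k^4)\,\mathcal E(\mathcal G_*\cap\mathcal P(E_i))+O(k^3)\operatorname{Var}(\mathcal H).$$
Since $\operatorname{Var}(\mathcal H)\le\mathcal E(\mathcal H)$, the first claim follows.

*The family $\mathcal G_j$.* Let $\Omega_j$ be the union of the cores $\hat C(e,p,0)$ of level $j$. Let $a_v$ be the mean of $\varphi$ on the core of $N(v)$, and put $\Delta_e=\sum_p\operatorname{Var}(\hat C(e,p,0))$. Consecutive cores along $e=(v,w)$ share at least $2^{k-2}$ members. So (1) gives
$$2^k(a_v-a_w)^2=O(k)\Delta_e,\qquad\sum_{x\in\hat C(e,p,0)}(\varphi(x)-a_v)^2=O(k)\Delta_e .$$
Using (2) and then (7), we obtain
$$\operatorname{Var}(\Omega_j)\le O(k^2)\sum_e\Delta_e+O(k)\,2^k\sum_{v\in V_j}(a_v-\bar a)^2=O(k^2)\sum_e\Delta_e=O(k^4)\,\mathcal E(\Omega_j).$$

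The family $\mathcal G_j$ is the union of $O(k)$ pieces: the root $\Omega_j$, the power sets of the entry cells, and the families $\mathcal B_{k-s}\times\mathcal P(Z_s)$. Indeed, the subsets of $C(e,p,0)$ outside its core lie in $\mathcal B_k$.

To reach the root, raise $s$ to $k$, which gives $\mathcal P(Z)$. Then follow the entry cells to $N(o_j)$ and pass to $\Omega_j$. By (3), piece $s$ has at most $\min\{2^sb,2^k\}$ members and shares at least a quarter of this number with piece $s+1$. This number is nondecreasing in $s$, and all later overlaps have size at least $2^{k-1}$. So these are $\frac14$-routes, and Lemma 4 gives $\gamma(\mathcal G_j)=O(k^7)$. ∎

### 6.2 The top of a prefix

Fix a prefix $E_i$ that contains a marker, and let $U$ be its last marker. Let $\ell$ be the number of blocks contained in $E_i$, which we call *complete*. Let $Y'$ be the part of the next block that lies in $E_i$, possibly empty. Put $\ell'=\ell+1$ if $Y'\ne\emptyset$, and $\ell'=\ell$ otherwise. Then $\kappa\ell'\le U\le\kappa(\ell+1)$, so all markers in $(U-k,U]$ have cap at least $\ell'$.

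Let $\mathcal T$ consist of the members of $\mathcal F_i$ that avoid the complete blocks and whose markers all have cap at least $\ell$.

**Lemma 10** *We have $\gamma(\mathcal T)=O(k^{29}S)$.*

*Proof* Restrict the products in (6) to $E_i$ and delete the complete blocks. We call the resulting products of the second and third kind *main pieces* and *ramp pieces*.

A marker of cap at least $\ell$ has level greater than $\ell-k$. Hence $\mathcal T$ is the union of $\mathcal G_*\times\mathcal P(Y')$ and the main and ramp pieces with $g\in\{\ell,\ell'\}$ and $\kappa(\ell-k)<t<U+k$. These are $O(k^7)$ pieces, each with $\gamma=O(k^7)$. By Lemma 4 it suffices to find routes with $\eta=\Omega(1/(kS))$. We build them in three stages.

First, change $g$ to $\ell'$. At most two markers are lost, so a quarter of the piece is retained. From $\mathcal G_*\times\mathcal P(Y')$, pass instead to the ramp piece $\mathcal H\times\mathcal P(Y')$ with $t=U$ and $s=0$. By (4) this retains at least half.

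Second, move $t$ to $U$ in unit steps. A step upward replaces $t+1-k$ by $t+1$, which has the same row and no smaller cap. A step downward loses no marker of $E_i$. So the number of markers in the frame never decreases, and at most one marker is lost in each step. Ramp pieces therefore keep constant relative overlaps.

For consecutive main pieces, let $j$ be the smaller of their levels. Their name families share at least $M_j2^{k-1}$ members by (5). The route started at a level at most $j+1$, whose name family has size $O(kSM_j2^k)$ by (4). This gives the required $\eta$.

Third, consider $t=U$ and $g=\ell'$. Ramp piece $s$ now has $\min\{s,U\}$ markers. By (3), its size is within a factor 2 of
$$\min\{b,2^{k-s}\}\,2^{\min\{s,U\}}\,2^{k+|Y'|}.$$
As $s$ moves toward $\min\{k,U\}$, this quantity does not decrease, and each step retains at least a quarter of it.

If $U\ge k$, ramp piece $k$ is contained in the main piece at $U$, which we take as the root. If $U<k$, we take ramp piece $U$ as the root. In that case all main pieces have level 1 and size $O(kS2^{k+U})$, because $M_1$ is constant. The main piece at $U$ shares at least $2^{k+U}$ members with the root, since $\mathcal P(Z)\subseteq\mathcal G_1$. ∎

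### 6.3 Reaching the top

**Lemma 11** *Suppose that the walk on $\mathcal F_i$ meets a complete block at a stopping time. With probability at least $1-2k^{-4}$, it meets that block throughout the next $n^{c+1}$ time units.*

*Proof* Let $\xi$ be the number of items of the block in the current state. By (P2), while $\xi>0$ it increases at rate $B-\xi$ and decreases at rate $\xi$. Put $\beta=\sqrt B=k^4$. The drift of $\beta^{-\xi}$ is
$$\beta^{-\xi}\big(\xi(\beta-1)-(B-\xi)(1-1/\beta)\big)\le\beta^{1-\xi}(\xi+1-\beta).$$
This is nonpositive for $\xi<\beta$ and at most $\beta^{3-\beta}=n^{-\omega(1)}$ otherwise. By optional stopping, $\xi$ reaches 0 within the given time with probability at most $1/\beta+n^{c+1-\omega(1)}$. ∎

**Lemma 12** *Let $\ell\ge1$. From any initial state, the walk on $\mathcal F_i$ meets $Y_\ell$ by time $k^2+1$ with probability $1-o(1)$.*

*Proof* *First phase.* This phase ends when the state has no marker or meets $Y_\ell$. Let $j\le\ell+1$ be the level of the smallest initial marker. By (P1), the smallest marker changes at rate at most $k$, each time by less than $k$. With probability $1-o(1)$ it changes at most $2k^3$ times by time $k^2$. Since $2k^4+k<\kappa$, all markers then have their levels in $[j-1,j+1]$ and their caps in $[j-1,j+k]$. We abandon the phase if a marker leaves this range of levels.

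For $g=\max\{1,j-1\},\dots,\min\{\ell,j+k+1\}$ in turn, wait until the state meets $Y_g$. We also abandon the phase if one of these blocks is lost after its wait. By Lemma 11, this has probability $O(k^{-3})$ up to time $k^2$.

During the wait for $Y_g$, no marker of cap less than $g-1$ is present. By (P2), the only obstacles to entering $Y_g$ are thus the markers of cap $g-1$. By (P1), at most two are present and at most four can be inserted at any moment. Each present obstacle disappears at rate 1. When there is none, the wait ends at rate $B$.

Assign the potentials $13$, $16$ and $16.5$ to zero, one and two obstacles, and the potential 0 to a finished or abandoned wait. The drift is at most $-1$, so each wait has expected length $O(1)$. By Markov's inequality, the $O(k)$ waits take total time at most $k^2$ with probability $1-o(1)$. After the last one, the state meets $Y_\ell$ or $Y_{j+k+1}$. In the latter case it has no marker. So the phase has ended.

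*Second phase.* Suppose that the state has no marker and does not meet $Y_\ell$. We proceed in rounds. At the start of a round, let $Y_g$ be the highest complete block met, with $g=0$ if there is none, and put $d=\ell-g$. The round succeeds when an item of the highest $\lceil d/2\rceil$ complete blocks is inserted. It fails if, before that, a marker is inserted or $Y_g$ is lost.

Success has rate at least $Bd/2$. An insertable marker has its level in $[g-k+1,\ell+1]$, so markers are inserted at rate at most $\kappa(k+2)d$. With Lemma 11, a round fails with probability $O(\kappa k/B+k^{-4})=O(k^{-2})$. Its expected length is at most $2/B$.

Each success reduces $d$ below half its value, so $k$ rounds suffice. With probability $1-o(1)$ they all succeed within one time unit. ∎

*Proof of Proposition 8* Let $T$ be a sufficiently large constant multiple of $k^{37}S$. We show that the walk on each $\mathcal F_i$ is within distance $o(1)$ of uniform at time $T$.

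If $E_i$ contains no marker, this follows from Lemma 9 and $\log|\mathcal G_*|=O(k)$. Otherwise we have $\log|\mathcal T|=O(B)=O(k^8)$. By Lemma 10, the walk on $\mathcal T$ is within distance $o(1)$ of uniform at time $T/2$. A walk on a power set gets this close by time $k$. Hence the same holds at time $T/2$ for the product
$$\Omega^*=\mathcal T\times\mathcal P(Y_1\cup\dots\cup Y_\ell)\subseteq\mathcal F_i .$$

If $\ell=0$, then $\Omega^*=\mathcal F_i$. If $\ell\ge1$, then by (P2) the family $\Omega^*$ contains every state that meets $Y_\ell$, together with all its neighbors in $\mathcal F_i$. By Lemmas 11 and 12, with probability $1-o(1)$ the walk on $\mathcal F_i$ meets $Y_\ell$ by time $k^2+1$ and then coincides with a walk on $\Omega^*$ until time $T$. From every start, its distribution at time $T$ is therefore within $o(1)$ of the uniform distribution on $\Omega^*$. Averaging over a stationary start shows the same for the uniform distribution on $\mathcal F_i$.

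It follows that $\tau_i\le4\lceil iT\rceil\le\lambda i$. Lemma 7 provides the order of the items. ∎

## 7 The query lower bound

We find two consecutive growth parameters whose counts differ noticeably. We then show that they are hard to distinguish, first by exploring the graph and then by support queries.

### 7.1 Separating the counts

Let $\mu_h$ be the expectation of $|\mathcal F|$ under growth parameter $h$.

**Lemma 13** *Some $h<h^*$ satisfies $\mu_{h+1}\ge e^{4\varepsilon}\mu_h$. For every $h$, we have $e^{-\varepsilon/2}\mu_h\le|\mathcal F|\le e^{\varepsilon/2}\mu_h$ with probability $1-o(1)$.*

*Proof* Put $\Lambda=2^{2k+BL}$. The union (6) has $O(n^2/k^{10})$ terms. For $h=0$ each has size $O(kSM\Lambda)$, so $\mu_0\le n^{c+2}M\Lambda$.

If the names are separated, the product $\mathcal G_L\times\mathcal P(\Phi(\kappa L,k,L))$ has at least $M_L\Lambda/2$ members by (5). Hence $\mu_h\ge M_L\Lambda/4$ for every $h$. In particular,
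$$\mu_{h^*}/\mu_0\ge e^{8\varepsilon h^*}/(4n^{c+2})\ge e^{4\varepsilon h^*},$$
which gives the first claim.

A uniform permutation of $N$ points is a product of independent transpositions $(a\ u_a)$, with $u_a$ uniform in $\{a,\dots,N\}$. Changing one of them changes at most three arcs. Changing a name affects at most eight arcs and one entry vertex. Each transaction has at most $\Lambda$ subsets.

Thus $|\mathcal F|$ is a function of $O(|V|)$ independent variables, each of which changes it by at most $9n\Lambda$. By the Efron–Stein inequality, its variance is
$$O(|V|n^2\Lambda^2)=O(n^{c+3}/M)\,\mu_h^2=o(\varepsilon^2)\,\mu_h^2 .$$
Chebyshev's inequality completes the proof. ∎

### 7.2 Exploring the graph

A *lookup* of a vertex returns its incident arcs, each with its level, permutation, direction and other endpoint. An *exploration* is a randomized procedure that is initially shown $o_1,\dots,o_L$. It may look up any vertex it has been shown, and it can compare vertices only for equality. Put
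$$J=\Big\lfloor\frac{S}{k\delta^2}\Big\rfloor=\Theta\Big(\frac{SL^2}{k\varepsilon^2}\Big),$$
so that $kL\le J\le n^{3c+2}$.

**Lemma 14** *For any exploration with at most $J$ lookups, the output distributions under $h$ and $h+1$ have total variation distance $o(1)$.*

*Proof* Expose the permutations of the levels $j>j_0$ only as lookups require. An unexposed image or preimage is uniform on a subset of $V_j$ that contains all vertices not yet shown. We generate it by drawing uniformly from $V_j$ and repeating if the draw is inadmissible. At most $L+8J$ vertices are ever shown. So with probability $1-O(J^2/M)=1-o(1)$, no draw hits a vertex already shown.

Up to distance $o(1)$, we may therefore use the following process. Each draw selects one of the classes $W_{j-1},X_j,W_j$, with probabilities
$$\frac{(\theta,\ S,\ 1)}{\theta+S+1},\qquad\theta=\frac{M_{j-1}}{M_j}=e^{-h\delta}+O(1/M),$$
and supplies a new vertex of that class. For the class $W_{j_0}$ it supplies a uniform member, and aborts if that member has been shown. The fixed levels are answered as they are.

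This process depends on $h$ only through the class probabilities. Passing to $h+1$ changes $\theta\in[1/2,1]$ by $O(\delta)$. The first probability is $\Theta(1/S)$ and changes by a factor $1+O(\delta)$. The other two change by factors $1+O(\delta/S)$. The $\chi^2$-divergence of one draw, and hence its Kullback–Leibler divergence, is thus $O(\delta^2/S)$.

By the chain rule, the at most $8J$ adaptive draws have total divergence $O(J\delta^2/S)=O(1/k)$. Pinsker's inequality gives the claim. ∎

### 7.3 Simulating support queries

**Lemma 15** *For every algorithm with at most $Q=Jq/k^2$ support queries there is an exploration with at most $J$ lookups such that, under every $h$, their output distributions have total variation distance $o(1)$.*

*Proof* The exploration draws the names itself. For the analysis, we imagine that all names are drawn in advance. It maintains a set of *open* vertices, initially $o_1,\dots,o_L$, and looks up each vertex on opening it.

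Let $F$ be a query and $x=F\cap A$. If $|x|\le R$, or if $x$ has two letters in one column, then Lemma 7 determines the answer from the names of the entry vertices. Otherwise we call the query *long* and proceed as follows.

1. Select the earliest opened vertex $v$ with $|x\setminus N(v)|<\rho$, if there is one.
2. *Test* each unopened neighbor $w$ of the selected vertex. Open $w$ if $N(w)$ meets $x$, or if this is its $\lfloor q/2\rfloor$th test.
3. Answer according to Lemma 7, but count an arc transaction only if every letter of $x$ is supplied to its cell by an open endpoint.

The answers depend only on arcs that have been looked up and on names of open vertices. Condition on the graph, the algorithm's coins, and the history of openings and opened names. The letters of the unopened names are then independent. Each is uniform among the letters of its column that have not occurred in a test of its vertex, and there are at least $q/2$ of these.

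*Number of lookups.* A test finds a common letter with conditional probability at most $2k/q$. There are at most $8Q$ tests. The expected number of open vertices is therefore at most
$$L+\frac{16Qk}{q}+\frac{8Q}{\lfloor q/2\rfloor}=O(J/k).$$
So aborting before lookup $J+1$ affects the output with probability $o(1)$.

*Correctness.* Call a long query *lucky* if it shares at least $\rho$ letters with the name of a vertex that is unopened when the query is made. The probability that some query is lucky is at most $Q|V|(2k/q)^\rho=o(1)$.

Assume that no query is lucky and that the names are separated. Suppose that step 3 misses an arc transaction containing $F$. Then an endpoint $w$ that is still unopened supplies at least one letter of $x$, but fewer than $\rho$. The other endpoint $v$ supplies the rest, so $|x\setminus N(v)|<\rho$. Since $v$ supplies more than $R-\rho\ge\rho$ letters, it was open before the query.

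No other vertex $v'$ satisfies $|x\setminus N(v')|<\rho$, because its name would share more than $R-2\rho\ge\rho$ letters with $N(v)$. Hence step 1 selected $v$ and step 2 opened $w$, a contradiction. Thus with probability $1-o(1)$ all answers are the true supports. ∎

*Proof of Theorem 6* Suppose that an algorithm as in the theorem makes at most $Q$ queries. On any other sequence of answers we stop it before it exceeds $Q$ queries. Take $h$ from Lemma 13. Under both $h$ and $h+1$, the dataset satisfies the assumptions of the theorem with probability $1-o(1)$, by Lemma 7 and Proposition 8.

Under $h$, the output is at most $(1+\varepsilon)e^{\varepsilon/2}\mu_h$ with probability at least $3/4-o(1)$. Under $h+1$, it is at least $(1-\varepsilon)e^{-\varepsilon/2}\mu_{h+1}$ with probability at least $3/4-o(1)$. These ranges are disjoint, because $(1+\varepsilon)/(1-\varepsilon)<e^{3\varepsilon}$ for $\varepsilon\le1/2$. So the two output distributions have distance at least $1/2-o(1)$. This contradicts Lemmas 14 and 15.

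The algorithm therefore needs more than
$$Q=\Theta\Big(\frac{SL^2q}{k^3\varepsilon^2}\Big)=\Theta\Big(\frac{Sn^3}{k^{20}\varepsilon^2}\Big)$$
queries. Since $S\ge\lambda/(2\ln^{38}n)$, this exceeds the stated bound for large $n$. ∎

## 8 Conclusion

### 8.1 Summary and discussion

Within the parameter range of Theorem 6, the estimator of Boley and Grosskreutz solves Problem 1 with an optimal number of queries up to polylogarithmic factors. Blocks of items, adaptive trial numbers, reuse of trajectories and exact supports cannot improve any of its exponents in the worst case.

The result has two limits. It counts support queries, so it is not a running time bound for algorithms that read transactions. It is also asymptotic: we have not optimized the logarithmic factors, and the construction says nothing about datasets of benchmark size.

### 8.2 Directions for future research

Our datasets have far more than $n^3$ transactions. It would be interesting to know whether the bound persists with a nearly linear number of transactions. Another question is the complexity under the stronger promise that all weighted walks used in simulated annealing mix within $\lambda n$ steps. Annealing then needs about $\lambda n^2/\varepsilon^2$ queries, and we do not know whether this is optimal for datasets of polynomial size.
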